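# Short Convergence Proofs for Newsvendor-Type Models with Decision-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly chooses a quantile of the empirical distribution of past observations, and each choice affects the distribution of the next observation. Lee, Homem-de-Mello and Kleywegt used stochastic approximation to prove two almost sure convergence theorems for this process. Both assume that the distributions have a common finite support and that some decision is the unique quantile of the distribution it induces. We give short, self-contained proofs of both. The main theorem, which assumes a Wasserstein contraction condition and a matching stability condition, follows from the law of large numbers and one chain of inequalities. The second theorem, for stochastically decreasing distributions, follows from the same law and a one-dimensional barrier argument. That argument also weakens a hypothesis: the probability of observing the fixed point need only be bounded away from zero.

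## 1 Introduction

### 1.1 Quantiles as Decisions

Consider a newsvendor with selling price $r$, unit cost $c$ and salvage value $v$, where $v<c<r$. If demand has distribution function $F$, then the optimal orders are the $\gamma$-quantiles of $F$, with $\gamma=(r-c)/(r-v)$. These form the set

$$
\Psi_\gamma(F) := \{q\in\mathbb R : F(x)\le\gamma \text{ for all } x<q,\ \ F(x)\ge\gamma \text{ for all } x>q\}. \tag{1}
$$

Solutions of the same form arise in revenue management, call center staffing and operating room booking. In what follows, $\gamma\in(0,1)$ is arbitrary and fixed.

### 1.2 Modeling Error and the Iterative Decision Process

Suppose that an order of size $q$ actually induces the demand distribution $G(q,\cdot)$. A seller who overlooks this dependence pools all past demands into a single estimate. Lee et al. (2009) study the resulting process, which for the empirical estimator is as follows.

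**Iterative decision process (IDP).** Start from any decision $q^0$. For $k=1,2,\ldots$:

Step 1: Observe $X^k$. Its conditional distribution given $\mathcal F^{k-1}:=\sigma(q^0,X^1,q^1,\ldots,X^{k-1},q^{k-1})$ is $G(q^{k-1},\cdot)$.

Step 2: Form the empirical distribution $\hat H^k(x):=\frac1k\sum_{j=1}^k\mathbb I_{\{X^j\le x\}}$.

Step 3: Choose any $q^k\in\Psi_\gamma(\hat H^k)$.

The observations are in general neither independent nor identically distributed, so convergence requires an argument.

### 1.3 Earlier Convergence Arguments

Cooper et al. (2006) showed that the empirical distribution inherits the weak limit of the conditional distributions of the data, when that limit exists. Lee et al. (2009) give conditions under which the IDP does converge. (Their paper was published in 2012; our numbering and comparisons refer to the 2009 manuscript.) For their Theorem 1 they embed distribution functions in $\mathbb R^{2n}$ and invoke a stochastic approximation theorem for pseudo-contractions from Bertsekas and Tsitsiklis (1996). For their Theorem 2 they invoke a Lyapunov convergence theorem. Its drift condition is verified in a weighted inner product, through four sign cases and two auxiliary four-variable minimization problems.

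More direct treatments of contractive stochastic approximation are available, and they are the closest work to our first proof. The idea of separating an averaged noise sequence from the iterates appears in Tsitsiklis (1994). Karandikar et al. (2025) prove almost sure convergence for pseudo-contractions in any norm on $\mathbb R^d$, using a generalized strong law, an extension of Kronecker's lemma, and expansions in products of step sizes. Chandak (2026) subtracts the averaged noise, a device he credits to Bravo and Cominetti, and obtains finite-time bounds from a drift inequality and induction. These results allow more general step sizes and unbounded iterates. We use the same separation of noise. For the IDP, however, the averaged noise is an ordinary mean and the iterates are bounded, so a single limit superior replaces the rest of the analysis.

Our second proof uses a barrier argument of the kind familiar from one-dimensional urn processes; see Hill et al. (1980). The work lies in finding a single coordinate of the IDP to which such an argument applies.

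### 1.4 Goals of the Paper

We prove Theorems 1 and 2 of Lee et al. (2009) at full strength, for any initial decision and any choice among tied quantiles. We use none of their lemmas, no stochastic approximation theorem, and no martingale convergence theorem. The only probabilistic input is Lemma 1 below, which is proved by a variance computation.

Section 2.1 contains that lemma. Section 2.2 proves the main theorem, and Section 2.3 treats the monotonic case. Section 3 concludes.

## 2 Asymptotic Behavior of the IDP

### 2.1 Empirical Distribution

The assumptions are numbered as in Lee et al. (2009). The first two are common to both theorems.

**Assumption 1** *All the distributions $G(q,\cdot)$, $q\in\mathbb R$, are supported on one finite set $\mathcal X=\{x_1<\cdots<x_n\}$.*

**Assumption 2** *There is a decision $q^\bullet$ with $\Psi_\gamma(G(q^\bullet,\cdot))=\{q^\bullet\}$.*

Write

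$$
G^\bullet:=G(q^\bullet,\cdot),\qquad G^k:=G(q^k,\cdot),\qquad \bar G^k:=\frac1k\sum_{j=0}^{k-1}G^j .
$$

The first order Wasserstein distance between distribution functions $F$ and $H$ is $\|F-H\|:=\int_{\mathbb R}|F(x)-H(x)|\,dx$. If both are supported on $\mathcal X$, then

$$
\|F-H\|=\sum_{i=1}^{n-1}|F(x_i)-H(x_i)|\,(x_{i+1}-x_i)\le x_n-x_1. \tag{2}
$$

The following lemma is a standard strong law. Its proof is Rajchman's argument along the squares (see Chung, 2001, Section 5.1).

**Lemma 1** *Under Assumption 1, with probability 1, $\hat H^k(x)-\bar G^k(x)\to0$ for every $x$, and $\|\hat H^k-\bar G^k\|\to0$.*

**Proof**

Fix $x$ and let

$$
M_k:=k\big(\hat H^k(x)-\bar G^k(x)\big)=\sum_{j=0}^{k-1}\big(\mathbb I_{\{X^{j+1}\le x\}}-G^j(x)\big).
$$

The $j$th summand lies in $[-1,1]$, is $\mathcal F^{j+1}$-measurable, and has mean zero given $\mathcal F^j$. The summands are therefore orthogonal, and $\mathbb E[M_k^2]\le k$. Hence $\mathbb E\sum_m (M_{m^2}/m^2)^2\le\sum_m m^{-2}<\infty$, so $M_{m^2}/m^2\to0$ with probability 1. For $m^2\le k<(m+1)^2$ we have $|M_k|/k\le(|M_{m^2}|+2m)/m^2$, and thus $M_k/k\to0$.

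Apply this at $x_1,\ldots,x_n$. These points determine all values of $\hat H^k-\bar G^k$ and, by (2), its norm. □

From now on we fix a sample path on which the conclusion of Lemma 1 holds. The remaining arguments are deterministic.

### 2.2 The Contraction Case

The next two assumptions bound the effect of the decision on the distribution, and of the distribution on the decision.

**Assumption 3** *For some $\alpha\in[0,1)$, we have $\|G(q,\cdot)-G^\bullet\|\le\alpha|q-q^\bullet|$ for all $q\in\mathbb R$.*

**Assumption 4** *For some $\kappa$ with $\alpha\kappa<1$, we have $|q-q^\bullet|\le\kappa\|F-G^\bullet\|$ for every distribution function $F$ and every $q\in\Psi_\gamma(F)$.*

Lee et al. state Assumption 4 with the distance from $q$ to $\Psi_\gamma(G^\bullet)$, which equals $|q-q^\bullet|$ by Assumption 2.

**Theorem 1** *Under Assumptions 1–4, with probability 1, $\|\hat H^k-G^\bullet\|\to0$ and $q^k\to q^\bullet$.*

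**Proof**

Let $\rho:=\limsup_k\|\hat H^k-G^\bullet\|$, which is finite by (2). Then

$$
\begin{aligned}
\rho&=\limsup_k\|\bar G^k-G^\bullet\| &&\text{(by Lemma 1)}\\
&\le\limsup_k\|G^k-G^\bullet\| &&\text{(by averaging)}\\
&\le\alpha\limsup_k|q^k-q^\bullet| &&\text{(by Assumption 3)}\\
&\le\alpha\kappa\rho. &&\text{(by Assumption 4)}
\end{aligned}
$$

The averaging step uses $\|\bar G^k-G^\bullet\|\le\frac1k\sum_{j<k}\|G^j-G^\bullet\|$ and the fact that taking running means cannot increase a limit superior. Since $\alpha\kappa<1$, we get $\rho=0$. Assumption 4 then gives $q^k\to q^\bullet$. □

**Remark:** Theorem 1 remains true if Assumption 1 is replaced by the requirement that all the $G(q,\cdot)$ be supported on one bounded interval. In that case $\rho$ is still finite, and the proof of Lemma 1 still gives $\hat H^k(x)-\bar G^k(x)\to0$ with probability 1 for each fixed $x$. By Fubini's theorem, with probability 1 this holds for almost every $x$. Bounded convergence then yields $\|\hat H^k-\bar G^k\|\to0$, which is the only part of Lemma 1 used above.

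### 2.3 The Stochastically Monotonic Case

We now replace Assumptions 3 and 4 with the following two.

**Assumption 5** *Larger decisions induce stochastically smaller observations: $G(q,x)\le G(q',x)$ for all $x$ whenever $q\le q'$.*

**Assumption 6′** *For some $\varepsilon>0$, every $G(q,\cdot)$ assigns probability at least $\varepsilon$ to the point $q^\bullet$.*

In particular, $q^\bullet\in\mathcal X$. Let $a$ be the point of $\mathcal X$ that precedes $q^\bullet$, or $a:=q^\bullet-1$ if there is none. Assumption 6 of Lee et al. requires $\varepsilon>\gamma-G^\bullet(a)$. This threshold is positive by (3) below, so their assumption implies ours.

We need two direct consequences of definition (1). First,

$$
G^\bullet(a)<\gamma<G^\bullet(q^\bullet). \tag{3}
$$

The weak inequalities follow from (1) and right continuity. If either were an equality, then the step function $G^\bullet$ would equal $\gamma$ on an interval of positive length. Every interior point of that interval would be a $\gamma$-quantile, contrary to Assumption 2. Second, since $\hat H^k$ is constant on $[a,q^\bullet)$,

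$$
q^k<q^\bullet\ \Longrightarrow\ \hat H^k(a)\ge\gamma,
\qquad\qquad
q^k>q^\bullet\ \Longrightarrow\ \hat H^k(q^\bullet)\le\gamma. \tag{4}
$$

**Theorem 2** *Under Assumptions 1, 2, 5 and 6′, with probability 1, $q^k=q^\bullet$ for all sufficiently large $k$.*

**Proof**

Let $\beta:=\max\{G^\bullet(a),\,\gamma-\varepsilon/2\}$, so that $0\le\beta<\gamma$ by (3). Define

$$
u_k:=k\big(\bar G^k(a)-\beta\big),\qquad\text{so that}\qquad u_{k+1}=u_k+G^k(a)-\beta .
$$

By Lemma 1, there is a $K$ such that $\bar G^k(q^\bullet)\le\hat H^k(q^\bullet)+\varepsilon/2$ for all $k\ge K$. Consider any such $k$.

- If $q^k\le q^\bullet$, then Assumption 5 gives $G^k(a)\le G^\bullet(a)\le\beta$. Thus $u_{k+1}\le u_k$.
- If $q^k>q^\bullet$, then Assumption 6′ and (4) give $\bar G^k(a)\le\bar G^k(q^\bullet)-\varepsilon\le\gamma-\varepsilon/2\le\beta$. Thus $u_k\le0$ and $u_{k+1}\le1$.

It follows that $u_k\le\max\{u_K,1\}$ for all $k\ge K$. By Lemma 1,

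$$
\limsup_k\hat H^k(a)=\limsup_k\bar G^k(a)\le\beta<\gamma,
$$

so (4) shows that $q^k\ge q^\bullet$ for all large $k$.

For those $k$, Assumption 5 gives $G^k(q^\bullet)\ge G^\bullet(q^\bullet)$. By Lemma 1 and (3),

$$
\liminf_k\hat H^k(q^\bullet)=\liminf_k\bar G^k(q^\bullet)\ge G^\bullet(q^\bullet)>\gamma,
$$

so (4) shows that also $q^k\le q^\bullet$ for all large $k$. □

**Remark:** Assumption 6′ cannot simply be omitted, as a three-point version of an example of Lee et al. shows. Let $G(q,\cdot)$ be the unit mass at $-\operatorname{sign}(q)$. Assumptions 1, 2 and 5 hold with $q^\bullet=0$. If $q^0=1$ and the smallest quantile is always chosen, then by induction every observation and every decision is $\pm1$. Hence $q^k$ does not converge to $q^\bullet$.

## 3 Conclusions

The empirical distribution generated by the IDP is asymptotically the average of the distributions from which the data were drawn, and both convergence theorems follow quickly from this fact. Under the contraction and stability assumptions, the limiting error is finite and at most $\alpha\kappa$ times itself, so it vanishes. Under monotonicity and a uniformly positive probability of observing the fixed point, the cumulative frequency just below the fixed point eventually stays under $\gamma$, and the cumulative frequency at the fixed point then rises above $\gamma$.

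These arguments concern convergence only. The limit need not be optimal for the correctly specified problem, and Lee et al. (2009, Section 5) study how large the resulting loss can be.
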